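# Saddle-Point Optimality Criteria of Continuous Time Programming with Time-Invariant Constraints

Claude

*Autonomous unpublished manuscript*

A theorem of the alternative and a Kuhn–Tucker saddle-point theorem are proved for concave continuous time programs with time-invariant constraints. The right-hand side is a nonnegative constant or, more generally, a nonnegative function that falls slowly and leaves zero at finite order. The linear constraints may have finitely many delays and piecewise analytic kernels of any sign, and they need no constraint qualification. The nonlinear ones need a weak Slater condition but no differentiability. The multipliers are distributions of finite order. Among the Denjoy–Carleman classes of kernels, the two theorems hold precisely for the quasi-analytic ones.

## 1. INTRODUCTION

Bellman's bottleneck problems [3] lead to the following pair of programs, in which $B$ and $K$ are constant matrices and the unknowns are bounded and measurable.

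PRIMAL PROBLEM. Maximize $\int_0^T a'(t)z(t)\,dt$ subject to

$$Bz(t)\le c(t)+\int_0^t Kz(s)\,ds,\qquad z(t)\ge 0,\qquad 0\le t\le T.$$

DUAL PROBLEM. Minimize $\int_0^T c'(t)w(t)\,dt$ subject to

$$B'w(t)\ge a(t)+\int_t^T K'w(s)\,ds,\qquad w(t)\ge 0,\qquad 0\le t\le T.$$

A finite linear program with a finite value has optimal multipliers, whatever its matrix. In continuous time much more has been assumed. Tyndall [26] and Levinson [16] imposed sign and regularity conditions on the matrices, and Grinold [10] replaced them by algebraic conditions linking $B$ to $K$. The nonlinear theorems of Hanson and Mond [12], Farr and Hanson [9], and Reiland [21] rest on sign conditions or constraint qualifications. Rockafellar [22] and Hager and Mitter [11] obtained measures as multipliers under interiority conditions. Pullan [20] proved strong duality for separated programs with piecewise analytic data and a bounded feasible set. The closest result to ours is that of Shindin and Weiss [23, Theorem 4.1]: if $B=0$, the functions $a,c$ are affine, and measures are admitted, then feasibility of both problems suffices.

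Singh and Farr [24] sought a theory as general as the finite-dimensional one of [17], founded on a theorem of the alternative and on Karlin's constraint qualification. Their separation argument represents a functional on $L^\infty$ by a function, and their necessary criteria are false as stated (Section 5). For constraints without an integral term, a correct theorem of the alternative was proved under a uniform regularity condition in [2]; see [15] for saddle-point criteria.

Our aim is to obtain such a theory for time-invariant constraints. We assume that the right-hand side satisfies condition A2 below, as every nonnegative constant does. We also assume that the linear kernels are piecewise quasi-analytic and that the nonlinear constraints satisfy a weak Slater condition. Theorem 3 is then a continuous time form of Tucker's theorem of the alternative [25]. Theorem 5 shows that every optimal plan belongs to a saddle point whose multiplier is a distribution.

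In particular, let $B$ and $K$ be *arbitrary* and let $c\ge0$ be constant. If the Primal Problem has a finite value, the Dual Problem attains that value in distributions. Each multiplier is a nonnegative measure on $(0,T]$, unless its constraint is an equality for all feasible plans. A finite linear system identifies those constraints (Corollary 6 and Theorem 10). We know of no earlier multiplier theorem for this problem that is free of hypotheses on the matrices and of interiority conditions.

We also prove a Farkas theorem for arbitrary integrable right-hand sides, with solvability understood after arbitrarily short averaging (Theorem 11). For semialgebraic constraints with a nonnegative integrand, we show that Karlin's qualification gives locally integrable multipliers (Theorem 7). Section 5 shows that distributions, a restriction on $c$, and quasi-analyticity are all needed. The classical theorems allow time-varying coefficients and give bounded multipliers, so they are not contained in ours.

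The method is linear programming over an ordered subfield of Mikusiński's operators [18]. Linear programming over rational functions is due to Jeroslow [14], and Perold [19] and Anstreicher [1] used the pencil formed from $B$ and $K$ to study solutions locally in time. Making a function positive by a further convolution is an idea found in Diamond and Essén [7] and, for systems of polynomials, in [8]. Lifting sign restrictions on implicit equalities comes from Borwein and Wolkowicz [5].

## 2. SUFFICIENT OPTIMALITY CRITERIA

Let $D^n$ be the space of bounded measurable functions from $[0,T]$ to $R^n$, extended by zero to $t<0$. Its members are called plans.

MAXIMIZATION PROBLEM (MP). Maximize

$$l(z)=\int_0^T\phi(t,z(t))\,dt$$

over $z\in D^n$, subject to $G(z)\le c$, where

$$G_i(z)(t)=(Az)_i(t)=\sum_{j=1}^n\int_{[0,t]}z_j(t-s)\,dA_{ij}(s),\qquad 1\le i\le p,$$

$$G_i(z)(t)=f_i(z(t))-\int_0^t g_i(t-s,z(s))\,ds,\qquad p<i\le m.$$

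The $A_{ij}$ are finite real measures on $[0,T]$. A point mass at $0$ gives an instantaneous term, and a point mass elsewhere gives a delay. We call the first $p$ rows linear and the others nonlinear. Sign restrictions $-z_j\le0$ are counted among the linear rows. Let $S$ be the feasible set and $V=\sup_S l$.

*Note.* A prime denotes transposition, and $t_+=\max\{t,0\}$. Constraints hold almost everywhere. The positive constants $C$ and $\eta$ may change from line to line.

A nonnegative vector function $c$ on $[0,T]$ *falls slowly* if, for small $\epsilon>0$, there are numbers $\kappa_\epsilon\ge1$, tending to $1$ as $\epsilon\to0$, such that

$$c(s)\le\kappa_\epsilon c(t)\qquad\text{whenever }0\le t-s\le\epsilon.$$

We assume the following.

- **A1.** The functions $\phi(t,\cdot)$, $g_i(t,\cdot)$ and $-f_i$ are finite and concave on $R^n$. For each $\zeta$, the functions $\phi(\cdot,\zeta)$ and $g_i(\cdot,\zeta)$ are integrable. Also $f_i(0)=g_i(t,0)=0$.
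- **A2.** The function $c\ge0$ is bounded, is lower semicontinuous on $(0,T]$, and falls slowly. It leaves zero at finite order: for some $\gamma_i\in[0,T]$ and some $k$, we have $c_i=0$ on $[0,\gamma_i)$ and $c_i(t)\ge\eta(t-\gamma_i)^k$ on $(\gamma_i,T]$.

A2 holds if each $c_i$ is either continuous and positive, or nonnegative, nondecreasing, left continuous and piecewise analytic. When all rows are linear, it is enough that the slack $c-Az^1$ of one feasible plan satisfy A2, since $z-z^1$ may then be taken as the unknown.

By concavity, $\phi(t,\cdot)$ and $g_i(t,\cdot)$ are bounded and Lipschitz on bounded sets, with constants integrable in $t$. Hence on a uniformly bounded set of plans $l$ is bounded and

$$|G(z)(t)-G(y)(t)|\le C\sup_{s\le t}|z(s)-y(s)|.\tag{1}$$

Let $E$ be the space of $C^\infty$ functions on $(-\infty,T]$ that vanish near $(-\infty,0]$. Write $\|e\|_N$ for the largest modulus, on $(-\infty,T]$, of the derivatives of $e$ of orders $0,\dots,N$.

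Fix a smooth $\rho\ge0$ with integral $1$ and compact support in $(\frac12,1)$. Put $\rho_\epsilon(t)=\rho(t/\epsilon)/\epsilon$ and $z_\epsilon=\rho_\epsilon*z\in E^n$. As $\epsilon\to0$, we have $l(z_\epsilon)\to l(z)$, and $G(z_\epsilon)\to G(z)$ boundedly and in $L^1$. Time invariance and Jensen's inequality give, at every point,

$$G(z_\epsilon)\le\rho_\epsilon*G(z),\qquad\text{with equality in the linear rows.}\tag{2}$$

For $i\le p$, the *threshold* $\tau_i$ is the largest $\tau\in[0,T]$ such that $G_i(z)=c_i$ a.e. on $[0,\tau]$ for all $z\in S$. For $i>p$ put $\tau_i=0$. Since $0\in S$, both $c_i$ and $G_i(z)$ vanish a.e. on $[0,\tau_i]$ whenever $z\in S$.

A *multiplier* is an $m$-tuple $u$ of linear functionals on $E$ with three properties.

(a) For some $C$ and $N$, $|u_i(e)|\le C\|e\|_N$.

(b) If $e\ge0$ vanishes near $(-\infty,\tau_i]$, then $u_i(e)\ge0$. Thus $u_i$ is a nonnegative Radon measure $\mu_i$ on $(\tau_i,T]$.

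(c) The number $u(c)=\sum_i\int_{(\tau_i,T]}c_i\,d\mu_i$ is finite.

Let $U$ be the set of multipliers, and write $u(e)=\sum_i u_i(e_i)$. For $z\in E^n$ and $i>p$, the function $G_i(z)$ is continuous and vanishes near $0$, so $u_i$ acts on it through $\mu_i$. Define

$$F(z,u)=-l(z)+\liminf_{\epsilon\to0}u(G(z_\epsilon))-u(c),\qquad z\in D^n,\ u\in U.$$

If $z\in E^n$, the lower limit is $u(G(z))$. Every nonnegative $u\in D^m$ is a multiplier, and for it $F$ is the usual Lagrangian $-l(z)+\int_0^T u'(G(z)-c)\,dt$.

THE KUHN–TUCKER SADDLE-POINT PROBLEM (KTSP). Find $\bar z\in D^n$ and $\bar u\in U$ such that

$$F(\bar z,u)\le F(\bar z,\bar u)\le F(z,\bar u)\qquad\text{for all }z\in D^n,\ u\in U.$$

**THEOREM 1 (Sufficiency).** *Assume A1 and A2. Then $F(z,u)\le-l(z)$ for all $z\in S$ and $u\in U$. If $(\bar z,\bar u)$ solves KTSP, then $\bar z$ solves MP.*

*Proof.* Let $z\in S$. Both $G_i(z_\epsilon)$ and $\rho_\epsilon*c_i$ vanish for $t\le\tau_i+\epsilon/2$. By (2), (b) and A2,

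$$u(G(z_\epsilon))\le u(\rho_\epsilon*c)\le\kappa_\epsilon u(c).\tag{3}$$

This gives the first assertion.

At a saddle point, $F(\bar z,u)\le F(0,\bar u)<\infty$ for all $u$. Let $u_i$ be a large multiple of the indicator of the set where $G_i(\bar z)>c_i$. It follows that this set is null, so $\bar z\in S$. For $z\in S$,

$$-l(\bar z)=F(\bar z,0)\le F(\bar z,\bar u)\le F(z,\bar u)\le-l(z).\qquad∎$$

## 3. NECESSARY OPTIMALITY CRITERIA

Let $1=M_0\le M_1\le\cdots$ be a logarithmically convex sequence. A measure on a bounded interval is *of class* $\{M_k\}$ if it consists of finitely many point masses and a density $x$ which, off a finite set, is smooth and satisfies $|x^{(k)}|\le C^{k+1}M_k$ for all $k$.

The class is *quasi-analytic* if $\sum M_k/M_{k+1}=\infty$. In that case, by the Denjoy–Carleman theorem [13, Theorem 1.3.8], a function satisfying these bounds on a compact interval is zero if all its derivatives vanish at one point. The choice $M_k=k!$ gives piecewise analytic kernels with finitely many delays, which need not be commensurable.

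In this section and the next we add two assumptions to A1 and A2, unless a statement lists its own.

- **A3.** The entries of $A$ belong to one quasi-analytic class $\{M_k\}$.
- **A4.** There are $z^1\in S$ and $k$ such that $c_i(t)-G_i(z^1)(t)\ge\eta t^k$ for $i>p$.

A4 is vacuous when all rows are linear.

We work in the commutative convolution algebra of distributions on $R$ with support bounded below. Convolution is written as a product, and its unit as $1$. Let $\delta_\theta$ be the unit mass at $\theta$, and let $J$ be the indicator of $[0,\infty)$. Thus $Jz(t)=\int_0^t z$, the inverse of $J$ is differentiation, and $J^N(t)=t_+^{N-1}/(N-1)!$.

Let $\mathcal R$ be the set of measures on $[0,\infty)$ that are of class $\{M_k\}$ on every bounded interval. It contains $J$, the $\delta_\theta$ with $\theta\ge0$, and the entries of $A$ extended by zero.

**LEMMA 2.** *The set $\mathcal R$ is a ring whose nonzero elements are invertible as distributions. Let $\mathcal Q$ be its field of quotients. Each nonzero $x\in\mathcal Q$ determines real numbers $\alpha\ne0$ and $\theta=\min\operatorname{supp}x$, and an integer $\nu$, with the following property. For every $b>\theta$, the distribution $J^Nx$ is continuous on $(-\infty,b]$ when $N$ is large, and*

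$$(J^Nx)(t)=\alpha\,\frac{(t-\theta)^{N+\nu-1}}{(N+\nu-1)!}\,(1+o(1))\qquad(N\to\infty)\tag{4}$$

*uniformly for $\theta<t\le b$.*

*Proof.* Let $x,y$ be densities of the class, with $x$ smooth on $[a,b]$ and zero outside. Off a locally finite set,

$$(x*y)^{(k)}(t)=(x^{(k)}*y)(t)+\sum_{j<k}\bigl[x^{(j)}(a)y^{(k-1-j)}(t-a)-x^{(j)}(b)y^{(k-1-j)}(t-b)\bigr],$$

where the derivatives are classical. Since $M_jM_{k-1-j}\le M_k$, the convolution is of the class. Point masses only translate, so $\mathcal R$ is a ring.

Let $\mathcal N$ consist of the distributions supported in $[0,\infty)$ that are integrable functions near $0$. It is closed under sums and products. Every nonzero $x\in\mathcal R$ has the form

$$x=\alpha\,\delta_\theta J^\nu(1+h),\qquad\alpha\ne0,\quad h\in\mathcal N.\tag{5}$$

Indeed, let $\theta=\min\operatorname{supp}x$. If $x$ has a point mass at $\theta$, take $\nu=0$. Otherwise quasi-analyticity gives the density a first nonzero right derivative at $\theta$; call its order $\nu-1$ and its value $\alpha$.

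For $h\in\mathcal N$ and small $\epsilon$, write $h=h_0+h_1$, where $\|h_0\|_{L^1}<1$ and $h_1$ is supported in $[\epsilon,\infty)$. The Neumann series inverts $1+h_0$. Moreover $1+h=(1+h_0)(1+h_2)$ with $h_2$ supported in $[\epsilon,\infty)$, so the series $\sum(-h_2)^j$ is locally finite. Hence $1+h$ has an inverse in $1+\mathcal N$. The elements (5), with $\theta$ real and $\nu$ an integer, therefore form a group. It contains every nonzero element of $\mathcal Q$.

It remains to prove (4) for $x=1+h$. Take $\epsilon<b$, and choose $L$ so that $\psi=J^Lh_1$ is continuous on $(-\infty,b+1)$. For $0<t\le b$ and large $N$,

$$\frac{|(J^Nh)(t)|}{J^N(t)}\le\int_0^b\Bigl(1-\frac sb\Bigr)^{N-1}|h_0(s)|\,ds+\Bigl(\frac N\epsilon\Bigr)^L\Bigl(1-\frac\epsilon b\Bigr)^{N-L-1}\int_0^b|\psi(s)|\,ds.$$

The right side tends to zero. ∎

Write $x\succ0$ if $\alpha>0$. Denote the number $\theta$ by $\theta(x)$, with $\theta(0)=\infty$. By (4) and (5), this makes $\mathcal Q$ an ordered field, and

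$$\theta(xy)=\theta(x)+\theta(y),\qquad 0\preceq x\preceq y\ \Longrightarrow\ \theta(x)\ge\theta(y).\tag{6}$$

The duality theorem of finite linear programming holds over any ordered field, by Fourier–Motzkin elimination. The order of $\mathcal Q$ sees only the beginning of an element, but (4) converts it into an inequality on all of $[0,T]$. This yields the theorem of the alternative.

**THEOREM 3 (Alternative).** *Assume A1–A4. There are a plan $z^0\in S$, a continuous function $r:[0,T]\to R^m$, an integer $k\ge1$ and $\eta>0$ such that*

(i) *$r\ge0$, $r'c=0$ a.e., and $\int_0^T r'G(z)\,dt=0$ for every $z\in D^n$;*

(ii) *$r_i(t)\ge\eta(\tau_i-t)^k$ for $0\le t<\tau_i$;*

(iii) *$c_i(t)-G_i(z^0)(t)\ge\eta(t-\tau_i)^k$ and $r_i(t)=0$ for almost all $t>\tau_i$.*

Thus, in each row and at almost every time, exactly one of the slack of $z^0$ and the function $r$ is positive.

*Proof.* Suppose $p\ge1$; otherwise take $z^0=z^1$ and $r=0$. Put $b_i=\delta_{\gamma_i}$ for $i\le p$, and consider the bounded polyhedron

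$$\Pi=\{x\in\mathcal Q^n: Ax\preceq b,\ -1\preceq x_j\preceq1\text{ for all }j\}.$$

It contains $0$. Let $\sigma_i$ be the maximum of $(b-Ax)_i$ on $\Pi$, and put $t_i=\theta(\sigma_i)$. Points of $\Pi$ are supported in $[0,\infty)$ by (6), and $\sigma_i\succeq b_i\succ0$. Hence $0\le t_i\le\gamma_i$. The average $x$ of $p$ maximizers, one for each row, satisfies

$$(b-Ax)_i\succ0,\qquad\theta((b-Ax)_i)=t_i.\tag{7}$$

Linear programming duality gives vectors $y^i\succeq0$ in $\mathcal Q^p$ with $y^i_i\succeq1$ and

$$\sigma_i=b'y^i+\sum_j|(A'y^i)_j|,$$

the absolute values being those of $\mathcal Q$. Set $y=\delta_T\sum_i\sigma_i^{-1}y^i$. Then

$$y_i\succeq\delta_T\sigma_i^{-1},\qquad b'y+\sum_j|(A'y)_j|\preceq p\,\delta_T.$$

By (6),

$$y_i\succ0,\qquad T-\gamma_i\le\theta(y_i)\le T-t_i,\qquad\theta((A'y)_j)\ge T.\tag{8}$$

Take $N$ large. Define $r_i(t)=(J^Ny_i)(T-t)$ for $i\le p$, and $r_i=0$ for $i>p$. By (4) and (8), $r_i$ is continuous and nonnegative, vanishes for $t\ge\gamma_i$, and is bounded below by a positive multiple of a power of $t_i-t$ for $t<t_i$. In particular $r'c=0$. For $z\in D^n$,

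$$\int_0^T r'G(z)\,dt=\sum_j\bigl((J^N(A'y)_j)*z_j\bigr)(T)=0,$$

because $J^N(A'y)_j$ vanishes on $(-\infty,T]$. This proves (i).

Next let $\hat z=\beta J^Nx$, with $\beta>0$ small. By A2, $\beta J^Nb_i\le c_i$. So in the linear rows

$$c_i-G_i(\hat z)\ge\beta J^N(b-Ax)_i.$$

By (4) and (7), the right side is bounded below by a positive multiple of a power of $(t-t_i)_+$. With $k$ as in A4, we also have $|\hat z(t)|\le C\beta t^k$. Then (1) gives $G_i(\hat z)(t)\le C\beta t^k$ in the nonlinear rows. By convexity and A4, $z^0=(z^1+\hat z)/2$ is feasible for small $\beta$. It satisfies the lower bounds in (iii), after $k$ is increased, with $t_i$ in place of $\tau_i$ for $i\le p$.

This plan shows that $\tau_i\le t_i$. By (i), the slack of every feasible plan vanishes a.e. where $r_i>0$, so $\tau_i\ge t_i$. Applied to $z^0$, the same remark gives $r_i=0$ after $\tau_i$. ∎

The next lemma shows that a violation of the implicit equalities can be repaired at the cost of finitely many derivatives. Let $\tilde A$ be the matrix obtained by multiplying row $i$ of $A$ by $\delta_{T-\tau_i}$. The restriction of $\tilde Az$ to $(-\infty,T]$ records exactly the functions $(Az)_i$ on $[0,\tau_i]$.

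**LEMMA 4.** *For every $k$ there are $N\ge k$ and $C$ with the following property. For each $z\in E^n$ there is a $C^k$ function $d$ on $(-\infty,T]$, zero for $t\le0$, such that $\tilde Ad=\tilde Az$ on $(-\infty,T]$ and $\|d\|_k\le C\|\tilde Az\|_N$.*

*Proof.* In the ring $\mathcal O=\{x\in\mathcal Q:\theta(x)\ge0\}$, an element $x$ divides $y$ whenever $\theta(x)\le\theta(y)$. Apply Gaussian elimination to $\tilde A$, always with a pivot of least $\theta$. This gives matrices $P,Q$, invertible over $\mathcal O$, such that $\Delta=P\tilde AQ$ has diagonal entries $\delta_{\theta_1},\dots,\delta_{\theta_q}$ and no other nonzero entries.

Elements of $\mathcal O$ are supported in $[0,\infty)$, so their action before time $T$ depends only on data before time $T$. Choose $L$ so that $J^LP$ and $J^LQ$ are continuous on $(-\infty,T]$. Since $Pv=(J^LP)v^{(L)}$, we have $\|Pv\|_j\le C\|v\|_{j+L}$ for functions $v$ vanishing on $(-\infty,0]$. The same holds for $Q$.

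Put $w=Q^{-1}z\in E^n$. For $j\le q$, let $\hat w_j$ equal $w_j$ up to time $T-\theta_j$, and continue it by its Taylor polynomial of degree $k+L$ at that time. For $j>q$, let $\hat w_j=0$. Then $\Delta\hat w=\Delta w=P\tilde Az$ on $(-\infty,T]$, and

$$\|\hat w\|_{k+L}\le C\|\Delta w\|_{k+L}\le C\|\tilde Az\|_{k+2L}.$$

Take $d=Q\hat w$ and $N=k+2L$. ∎

We come to the main result.

**THEOREM 5 (Necessity).** *Assume A1–A4 and $V<\infty$. There is $\bar u\in U$ such that $F(z,\bar u)\ge-V$ for all $z\in D^n$. A plan $\bar z$ solves MP if and only if $(\bar z,\bar u)$ solves KTSP.*

*Proof.* Take $z^0$ and $k$ from Theorem 3, and $N$ from Lemma 4. Call $(z,e)\in E^n\times E^m$ *admissible* if

$$G(z)\le c+e,\qquad G_i(z)=e_i\text{ on }[0,\tau_i]\text{ for every }i.$$

The admissible pairs form a convex set. We claim that they all satisfy

$$l(z)\le V+C\|e\|_N.\tag{9}$$

For an admissible pair, $\|\tilde Az\|_N\le\|e\|_N$. Let $d$ be given by Lemma 4. For $i\le p$, the function $e_i-(Ad)_i$ is $C^k$ and vanishes up to $\tau_i$. Taylor's formula gives

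$$|e_i(t)-(Ad)_i(t)|\le C\|e\|_N(t-\tau_i)_+^k,\qquad|e(t)|+|d(t)|\le C\|e\|_N\,t^k.\tag{10}$$

Let $\lambda>C_1\|e\|_N$, where $C_1$ is a large constant independent of the pair, and put $y=z^0-d/\lambda$. Then $|y-z^0|\le1$. Consider

$$(G_i(z)-c_i)+\lambda(G_i(y)-c_i).$$

In a linear row this is at most $e_i-(Ad)_i-\lambda\eta(t-\tau_i)_+^k$. In a nonlinear row it is at most $(C\|e\|_N-\lambda\eta)t^k$, by (1) and (10). Both bounds are nonpositive when $C_1$ is large. Hence $(z+\lambda y)/(1+\lambda)$ is feasible, and concavity gives

$$l(z)+\lambda l(y)\le(1+\lambda)V.$$

Since $l(y)$ is bounded below independently of the pair, (9) follows on letting $\lambda\downarrow C_1\|e\|_N$.

Give $E^m$ the norm $\|\cdot\|_N$. By (9), the convex set

$$W=\{(e,\alpha):\alpha\le l(z)\text{ for some admissible }(z,e)\}$$

misses the open convex set $\{(e,\alpha):\alpha>V+C\|e\|_N\}$. Separate them by a continuous linear functional, strictly on the open set. The point $(0,l(0))$ lies in $W$, and $(0,\alpha)$ lies in the open set for every $\alpha>V$. So the coefficient of $\alpha$ is nonzero. After normalization we obtain $\bar u$, satisfying (a), such that

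$$l(z)-\bar u(e)\le V\qquad\text{for all admissible }(z,e).$$

Taking $z=0$ and large multiples of a nonnegative $e$ with $e_i=0$ on $[0,\tau_i]$ proves (b).

Now fix $z\in E^n$. Let $\tilde c\in E^m$ satisfy $0\le\tilde c\le c$, with $\tilde c_i$ vanishing near $(-\infty,\tau_i]$. For $i\le p$, let $h_i=G_i(z)$. For $i>p$, let $h_i\in E$ run through majorants of $G_i(z)$ that converge to it uniformly, with supports in a fixed compact subset of $(0,T]$. The pairs $(z,h-\tilde c)$ are admissible, and in the limit

$$l(z)-\bar u(G(z))+\bar u(\tilde c)\le V.$$

Because $c$ is lower semicontinuous, the supremum of $\bar u(\tilde c)$ is $\bar u(c)$. Thus

$$l(z)-\bar u(G(z))+\bar u(c)\le V\qquad(z\in E^n).\tag{11}$$

The choice $z=0$ proves (c). Applying (11) to $z_\epsilon$ gives $F(z,\bar u)\ge-V$ on $D^n$.

If $\bar z$ is optimal, Theorem 1 gives $F(\bar z,u)\le-V$ for all $u\in U$. Hence $F(\bar z,\bar u)=-V$, and $(\bar z,\bar u)$ solves KTSP. The converse is Theorem 1. ∎

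We can now determine what the qualification used in [24] contributes.

KARLIN'S CONSTRAINT QUALIFICATION. If $r\in D^m$, $r\ge0$, and $\int_0^T r'(G(z)-c)\,dt\ge0$ for all plans $z$, then $r=0$ a.e.

**COROLLARY 6.** (i) *Under A1–A4, Karlin's qualification holds if and only if all thresholds are zero. Every multiplier is then a vector of nonnegative measures on $(0,T]$, with $\int t^N d\mu_i<\infty$ for some $N$.*

(ii) *In the Primal Problem with constant $c\ge0$, each threshold is $0$ or $T$. It is $T$ exactly when, for all small $\epsilon>0$, the corresponding inequality of the finite system*

$$(B-\epsilon K)\zeta\le c,\qquad\zeta\ge0\tag{12}$$

*is an equality at every solution.*

*Proof.* The equivalence in (i) follows from Theorem 3. Testing (a) on smooth cutoffs gives $\mu_i([\epsilon,T])\le C\epsilon^{-N}$, so $t^{N+1}$ is $\mu_i$-integrable.

For (ii), include the sign rows in $A$ and $c$. The entries lie in the subfield of rational functions of $J$. There $x(J)\succ0$ means that $x(\epsilon)>0$ for small $\epsilon>0$, and every nonzero element has $\theta=0$. Duality over this subfield gives one of two cases.

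In the first, some $x$ satisfies $Ax\preceq c$, strictly in row $i$. For large $N$ and small $\beta>0$, the plan $\beta J^Nx$ has slack

$$(1-\beta J^N(t))\,c+\beta\,(J^N(c-Ax))(t).$$

This is nonnegative, and positive in row $i$ for $t>0$. So $\tau_i=0$.

In the second, some $y\succeq0$ has $y_i\succ0$, $A'y=0$ and $c'y=0$. Then $r(t)=(J^Ny)(T-t)$ shows, as in Theorem 3, that $\tau_i=T$. Substituting $\epsilon$ for $J$ gives the same two cases for (12). ∎

Karlin's qualification cannot in general replace A4 (Section 5). It can do so for semialgebraic data under the sign conditions of [24, Theorem 6], and the multipliers are then functions.

**THEOREM 7.** *Let the constraints be $z\ge0$ and*

$$f(z(t))\le c+\int_0^t g(z(s))\,ds.\tag{13}$$

*Assume A1, that $c\ge0$ is constant, that $f$ and $g$ are semialgebraic, and that $g(\zeta)\ge0$ for $\zeta\ge0$. Suppose that the rows (13) satisfy Karlin's qualification with $z$ ranging over nonnegative plans, and that $V<\infty$. Then there is a multiplier $\bar u$, zero in the sign rows and a nonnegative locally integrable function on $(0,T]$ in the rows (13), such that $F(z,\bar u)\ge-V$ for all $z\ge0$. With any optimal plan it forms a saddle point over the nonnegative plans.*

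*Proof.* Treat all rows (13) as nonlinear. We first verify A4. Put

$$\sigma(\epsilon)=\max_{\zeta\ge0,\ |\zeta|\le1}\ \min_i\,(c+\epsilon g(\zeta)-f(\zeta))_i.$$

Suppose $\sigma(\epsilon)\le0$. By concavity, no $\zeta\ge0$ then satisfies $f(\zeta)<c+\epsilon g(\zeta)$. Separation in finite dimensions gives a nonzero $\omega\ge0$ with $\omega'(f(\zeta)-c)\ge\epsilon\omega'g(\zeta)$ for all $\zeta\ge0$. Since $g\ge0$ and $\int_t^Te^{-s/\epsilon}ds\le\epsilon e^{-t/\epsilon}$, the function $r(t)=e^{-t/\epsilon}\omega$ violates Karlin's qualification.

So $\sigma$ is positive. It is semialgebraic, and therefore $\sigma(\epsilon)\ge\epsilon^L$ for some $L$ and all small $\epsilon$ [4, Section 2.6].

Let $\zeta_j$ be a maximizer for $\epsilon=4^{-j}$. Define $\beta_j(t)=0$ for $t<2^{-j-1}$, and

$$\beta_j(t)=2^{-j}\min\{1,\exp(4^j(t-2^{-j}))\}\qquad(t\ge2^{-j-1}).$$

After time $2^{-j-1}$, the function $4^{-j}\beta_j-J\beta_j$ is nonincreasing, so it is at most $\exp(-2^{j-1})$. Put $z^1=\sum_{j\ge j_0}\beta_j\zeta_j$. By Jensen's inequality, its slack in each row (13) is at least

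$$\sum_{j\ge j_0}4^{-jL}\beta_j(t)-C\sum_{j\ge j_0,\ 2^{-j-1}\le t}\exp(-2^{j-1}).$$

If $t\ge2^{-j-1}$, then $\beta_{j+1}(t)=2^{-j-1}$. So, for large $j_0$, the $j$th subtracted term is at most half the $(j+1)$st positive term. The slack is therefore at least $\eta t^{2L+1}$, which is A4.

The function $r$ of Theorem 3 vanishes in the rows (13), and hence, by part (i) of that theorem, in the sign rows. All thresholds are thus zero. For $z\ge0$ the sign rows may be dropped from (11). This leaves a nonnegative measure $\mu$ with

$$l(z)-\int f(z)'\,d\mu+\int(c+Jg(z))'\,d\mu\le V\qquad(z\in E^n,\ z\ge0).$$

Write $\mu=\bar u\,dt+\mu^s$, with $\mu^s$ singular. Replace $z$ by $\chi_\nu z$, where the smooth functions $0\le\chi_\nu\le1$ tend to $1$ a.e. and to $0$ $\mu^s$-a.e. on the support of $z$. In the limit, $\mu^s$ disappears from the first integral. It may be dropped from the second, whose integrand is nonnegative. So $\bar u$ satisfies (11) for $z\ge0$, and it belongs to $U$ by Corollary 6(i). The proof ends as in Theorem 5. ∎

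## 4. DUALITY AND SOLVABILITY CRITERIA

Theorem 3 also allows a multiplier to be turned into a nonnegative continuous function.

**LEMMA 8.** *For $u\in U$ there are $C$, $N$ and, for small $\epsilon$, continuous functions $u^\epsilon\ge0$ with $|u^\epsilon|\le C\epsilon^{-N}$ such that*

$$\int_0^T c'u^\epsilon\,dt\le\kappa_\epsilon u(c),\qquad\int_0^T G(z)'u^\epsilon\,dt\ge u(G(z_\epsilon))\quad(z\in D^n).$$

*The second relation is an equality when all rows are linear.*

*Proof.* Put $v_i(s)=u_i(\rho_\epsilon(\cdot-s))$ for $0\le s\le T$. This function is continuous and bounded by a power of $1/\epsilon$. For $h\in D^m$ we have $\int_0^T v'h\,dt=u(\rho_\epsilon*h)$. So $v$ satisfies both relations, by (2) and (3).

By (b), $v_i(s)\ge0$ for $s\ge\tau_i-\epsilon/2$. For smaller $s$, Theorem 3 gives $r_i(s)\ge\eta(\epsilon/2)^k$. Hence $u^\epsilon=v+C\epsilon^{-N}r$ is nonnegative for suitable $C,N$. Adding a multiple of $r$ changes neither integral. ∎

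The assertion of [24] that bounded multipliers exist is thus true in an approximate form, with a polynomial bound.

**COROLLARY 9.** *Assume A1–A4 and $V<\infty$. Let $\phi$ be independent of $t$, with $\phi(0)=0$. For some $N$ there are continuous $u^\epsilon\ge0$ of size $O(\epsilon^{-N})$ such that*

$$F(z,u^\epsilon)\ge-\kappa_\epsilon V-\int_{T-\epsilon}^T\phi(z(t))_+\,dt\qquad(z\in D^n).$$

*Proof.* Apply Lemma 8 to $\bar u$. By (11) and $\bar u(c)\le V$, we get $F(z,u^\epsilon)\ge l(z_\epsilon)-l(z)-\kappa_\epsilon V$. Jensen's inequality gives $l(z_\epsilon)\ge l(z)-\int_{T-\epsilon}^T\phi(z)_+\,dt$. ∎

**THEOREM 10 (Duality).** *Let all rows be linear, let $l(z)=\int_0^T a'z\,dt$ with $a$ integrable, and assume A2 and A3.*

(i) *If $V<\infty$, then*

$$V=\min\{u(c):u\in U,\ u(Az)=l(z)\text{ for all }z\in E^n\}.$$

(ii) *Call $w\in D^m$ dual feasible if $w\ge0$ and $\int_0^T w'Az\,dt=l(z)$ for all plans $z$. If there is a dual feasible $w^0$ such that $t\mapsto w^0(T-t)$ falls slowly, then $V$ is the infimum of $\int_0^T c'w\,dt$ over dual feasible $w$.*

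For the Primal Problem, the program in (ii) is the Dual Problem with its slacks included in $w$.

*Proof.* By (11), the linear functional $l(z)-\bar u(Az)$ is bounded above on $E^n$. So it is zero, and $\bar u(c)\le V$. Conversely, (3) gives $u(c)\ge V$ for every $u$ in the set in (i).

In (ii), weak duality shows that $V$ is finite and does not exceed the infimum. Let $\kappa_\epsilon$ serve for both $c$ and $w^0(T-\cdot)$. Put

$$v^\epsilon(s)=\int_s^T\rho_\epsilon(t-s)w^0(t)\,dt\le\kappa_\epsilon w^0(s),$$

and obtain $u^\epsilon$ from $\bar u$ by Lemma 8. Integrated against $Az$, both $u^\epsilon$ and $v^\epsilon$ give $l(z_\epsilon)$. Hence $w^0+(u^\epsilon-v^\epsilon)/\kappa_\epsilon$ is dual feasible. Its cost is at most $V+\int_0^T c'(w^0-v^\epsilon/\kappa_\epsilon)\,dt$, which tends to $V$. ∎

Farkas theorems in function spaces usually assume that a certain cone is closed [6]. The next one does not, and it does not use A2.

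**THEOREM 11 (Solvability).** *Let $A$ satisfy A3, and let $c$ be any integrable function with values in $R^p$. Exactly one of the following holds.*

(I) *For every small $\epsilon>0$, the system $Az\le\rho_\epsilon*c$ has a solution $z\in D^n$.*

(II) *There is $r\in D^p$, $r\ge0$, with $\int_0^T r'Az\,dt=0$ for all $z\in D^n$ and $\int_0^T r'c\,dt<0$.*

*Proof.* The two exclude each other because $\rho_\epsilon*c\to c$ in $L^1$.

Write $\check y(t)=y(T-t)$, so that $\int_0^T\check y'Az\,dt=\int_0^T\check z'A'y\,dt$. Suppose (II) fails. Then the maximum of $-\int_0^T\check c'y\,dt$ subject to $-y\le0$, $A'y\le0$, $-A'y\le0$ is zero. Theorem 10(i) and Lemma 8, applied to this program, give continuous $v^1,v^2,v^3\ge0$ with

$$\int_0^T\bigl[y'v^1+(v^3-v^2)'A'y\bigr]\,dt=\int_0^T\check c'y_\epsilon\,dt=\int_0^T\check y'(\rho_\epsilon*c)\,dt$$

for all $y\in D^p$. For $z=\check v^3-\check v^2$ this says that $\check v^1+Az=\rho_\epsilon*c$. ∎

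## 5. LIMITS OF THE CRITERIA

At any solution of KTSP, $\bar z$ is feasible and $F(z,\bar u)\ge F(\bar z,0)\ge-V$. So (11) holds, whether or not A2–A4 do. For a linear program it follows that

$$\bar u(Az)=l(z)\quad(z\in E^n),\qquad\bar u(c)\le V.\tag{14}$$

*Example 1 (functions do not suffice).* Maximize $\int_0^T z\,dt$ subject to $z\ge0$ and $Jz\le1$. The value $1$ is attained, and Karlin's qualification holds. Suppose that $r_0\ge0$ and an integrable $r\ge0$ satisfy

$$r_0(1-l(z))+\int_0^T r\,(Jz-1)\,dt\ge0\qquad(z\ge0).$$

Let $z$ have integral $2$ and support shrinking to $T$. Then $-r_0-\int_0^T r\,dt\ge0$, so both multipliers vanish. Thus Theorem 9 of [24] is false, and so are its Theorems 7 and 8 if the multipliers are required to be nonzero.

*Example 2 (every order occurs).* Maximize $\int_0^T z_1\,dt$ subject to $z_2\le1$ and $\pm(J^{k+1}z_1-J^kz_2)\le0$. The value is $1$. Let $v$ be the difference of the multipliers of the last two rows. Taking $z_2=0$ in (14) gives $v(e)=e^{(k)}(T)$ for every $e\in E$.

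*Example 3 (A2 cannot be weakened to continuity and $c\ge0$).* On $[0,2]$, maximize $\int z\,dt$ subject to

$$z\le(t-1)_+,\qquad-z\le(1-t)_+,\qquad Jz-J^2z\le2-t.$$

The first two rows give $(t-1)z(t)\ge0$. The third, at $t=2$, gives $\int_0^2(t-1)z\,dt\le0$. So $S=\{0\}$, and the thresholds are $1,0,0$. By (14), $\mu_1=0$ and $\mu_3=\beta\delta_2$ for some $\beta$. Then $\int z\,dt\le\beta\int(t-1)z\,dt$ for all smooth $z\ge0$ supported in $(1,2)$, which is impossible. Hence KTSP has no solution.

*Example 4 (nonlinear rows).* Maximize $\int_0^T z\,dt$ subject to $f(z)\le Jz$. Let $f$ be zero on the negative axis and, on the positive axis, the inverse of the concave function $\psi(x)=x+x\log(1+1/x)$. Since $\int_0^1dx/\psi(x)=\infty$, only $z=0$ is feasible. As $\lambda\downarrow0$, $G(\lambda z)/\lambda\to-Jz$ uniformly. So Karlin's qualification holds. Yet for every multiplier, (11) fails at small multiples of any nonzero $z\ge0$ in $E$. Hence Karlin's qualification cannot replace A4. The same plans show that "semialgebraic" cannot be omitted from Theorem 7.

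If instead $f(z)=z^2$ and $z\ge0$, Theorem 7 applies. Relaxing the constraint by a constant $\epsilon$ raises the value by $T\sqrt\epsilon$, so the multiplier cannot be integrable at $0$.

Finally, quasi-analyticity is the exact condition on the class of kernels.

**THEOREM 12.** *If the class $\{M_k\}$ is not quasi-analytic, then Theorem 3 and Theorem 5 each fail for a linear program with kernels of that class, one unknown, two rows, and $c=0$.*

*Proof.* By [13, Theorem 1.3.5], if $a_0\ge a_1\ge\cdots>0$ is summable, there is a smooth probability density supported in $[0,\sum a_j]$ whose $k$th derivative is bounded by $2^k/(a_0\cdots a_k)$. Take $a_0$ small and $a_j=\min\{a_0,M_{j-1}/M_j\}$. After translation and multiplication by constants, we obtain nonzero smooth functions $\psi_j\ge0$, supported in $(2^{-j-1}T,2^{-j}T)$, with $|\psi_j^{(k)}|\le2^kM_k$.

Put $h=\sum_{j\ge1}(-1)^j\epsilon_j\psi_j$, where $0<\epsilon_j\le2^{-j}$. This kernel is smooth and of the class. Let a circumflex denote the Laplace transform. As $\lambda\to\infty$, $\exp(2^{-j}T\lambda)\hat\psi_i(\lambda)$ tends to infinity for $i=j$ and to zero for $i<j$. We may therefore choose $\epsilon_1,\lambda_1,\epsilon_2,\lambda_2,\dots$ in turn, with $\lambda_j\ge j$ large and the subsequent $\epsilon_i$ small, so that

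$$(-1)^j\hat h(\lambda_j)\ge\exp(-2^{-j}T\lambda_j).\tag{15}$$

Let $z\ge0$ be a nonzero plan, extended by zero after $T$. Then $\hat z(\lambda)\ge\eta e^{-b\lambda}$ for some $b<T$. If $h*z$ had one sign on $[0,T]$, then $(-1)^j\hat h(\lambda_j)\hat z(\lambda_j)\le Ce^{-T\lambda_j}$ for all $j$ of one parity. This contradicts (15). So $h*z$ takes both signs on $[0,T]$.

The system $-z\le0$, $h*z\le0$ therefore has only the zero solution, and both thresholds equal $T$. A function $r$ as in Theorem 3(i) satisfies $h*\check r_2=\check r_1\ge0$ on $[0,T]$. Hence $r_2=0$, contrary to Theorem 3(ii).

Next maximize $\int_0^T z\,dt$ subject to $\pm h*z\le0$. By Titchmarsh's theorem [13, Theorem 4.3.3], the least points of compact supports add under convolution. Since $0\in\operatorname{supp}h$, only $z=0$ is feasible. A saddle point would give $|\int_0^T z\,dt|\le C\|h*z\|_N$ on $E$, by (14). Let $z\ge0$ have integral $1$ and support shrinking to $T$. The right side tends to zero, because all derivatives of $h$ vanish at $0$. This is a contradiction. ∎
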